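\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{The Price of the Coin Toss in Randomized SGDA:\\
Sharp Mean-Square Exponents on Scalar Quadratic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized stochastic gradient descent ascent (RSGDA) tosses a coin of bias $p$ to decide which player moves. We determine what the coin costs on scalar strongly-convex-strongly-concave quadratic games, with exact gradients, mean-square error, and stepsizes chosen in advance. Let $\kappa$ be the condition number. For fixed $p$ and accuracy $\epsilon\le1/\kappa$, the best nonnegative stepsize schedule needs $\Theta(\kappa^{e(p)}\log(1/\epsilon))$ iterations, where
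\[
e(p)=1+\frac{\pi}{2\pi+4\arcsin\sqrt{\max\{p,1-p\}}}\in\Big(\frac54,\frac43\Big].
\]
A fair coin gives $4/3$, while alternating updates give $1$. Negative stepsizes do not change the exponent. With nonnegative stepsizes, neither does varying the bias between $p$ and $1-p$. For $p\ne1/2$, however, using both devices together restores the exponent $1$ on all strongly-convex-strongly-concave quadratics. The lower bounds carry over to general smooth strongly-convex-strongly-concave problems.
\end{abstract}

\section{Introduction}

Adversarial training, generative modeling and robust learning all lead to minimax problems
\begin{equation}\label{eq:problem}
\min_{x}\max_{y}F(x,y),
\end{equation}
which are usually solved by letting the two players take gradient steps in turn. Stochastic gradient descent ascent (SGDA) alternates single steps, and its epoch version (ESGDA) makes several ascent steps per descent step. \citet{sebbouh} proposed RSGDA as a tractable model of these methods. Each of its iterations is a descent step with probability $p$ and an ascent step otherwise.

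\citet{liu} extended the analysis of RSGDA to the nonconvex-P{\L} (NC-P{\L}) setting and proposed to speed it up by changing $p$ during the run. They first examine the model on strongly-convex-strongly-concave (SCSC) problems with exact gradients. There RSGDA converges linearly in mean square (their Theorem~1 and Corollary~1), and they conclude that randomization preserves the rate of SGDA and ESGDA.

This comparison leaves out the condition number $\kappa$. The contraction factor in their proof gives $O(\kappa^2\log(1/\epsilon))$ iterations, whereas the cost of alternating updates on quadratics is linear in $\kappa$ \citep{zhang}. Three questions follow. First, can better stepsizes close the gap, as they do for simultaneous updates \citep{shugart}? Second, if they cannot, what is the best possible rate? Third, how much can be gained from the choice of $p$? To our knowledge, the only lower bound available for RSGDA with general schedules in this setting is the bound $\Omega(\kappa\log(1/\epsilon))$ that holds for first-order methods at large \citep{azizian}.

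We answer these questions on scalar quadratic games, in mean square, for parameters fixed before the run. Let the coin bias stay in $[1-\bar p,\bar p]$, where $\bar p\in[\frac12,1)$ is fixed, and put
\begin{equation}\label{eq:s}
s=\frac{\pi}{\pi+2\arcsin\sqrt{\bar p}}\in\Big(\frac12,\frac23\Big].
\end{equation}
Our contributions, collected in Table~\ref{tab}, are the following.

\begin{itemize}
\item Every schedule of nonnegative stepsizes needs $\Omega(\kappa^{1+s/2}\log(1/\epsilon))$ iterations. If the stepsizes are at most the inverse smoothness constant, the exponent rises to $3/2$. For constant $p$, these bounds hold for stepsizes of any sign, up to a factor $\log\kappa$.
\item Both exponents are attained, with constant $p$ and nonnegative stepsizes, on scalar quadratic games and on games that decouple into them.
\item If $\bar p>1/2$, a schedule of period two that uses negative stepsizes and also varies $p$ needs only $O(\kappa\log(1/\epsilon))$ iterations on every SCSC quadratic.
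\end{itemize}

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Stepsizes & Coin bias & Lower bound & Upper bound\\
\midrule
constant, nonnegative & constant or varying & $\kappa^2$ & $\kappa^2$\\
in $[0,1/L]$ & constant or varying & $\kappa^{3/2}$ & $\kappa^{3/2}$\\
nonnegative & constant or varying & $\kappa^{1+s/2}$ & $\kappa^{1+s/2}$\\
any sign & constant & $\kappa^{1+s/2}/\log\kappa$ & $\kappa^{1+s/2}$\\
any sign & varying, $\bar p>1/2$ & $\kappa$ & $\kappa$\\
\bottomrule
\end{tabular}
\caption{Mean-square complexity of RSGDA on scalar quadratic games, divided by $\log(1/\epsilon)$, for large $\kappa=L/\mu$ and $\epsilon\le1/\kappa$. For a constant bias $p$, take $\bar p=\max\{p,1-p\}$. Constants depend on $\bar p$. The upper bound in the first row and the lower bound in the last are standard.}
\label{tab}
\end{table}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:main} states the results and explains the ideas. Complete proofs are in Appendix~\ref{app}.

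\section{Related work}\label{sec:related}

\textbf{The order of moves.} On SCSC problems, simultaneous updates with constant stepsizes have complexity of order $\kappa^2$. Alternating updates achieve $\kappa$ locally \citep{zhang} and $\kappa^{3/2}$ globally \citep{lee}. Random order was studied by \citet{sebbouh} and \citet{liu}, who prove upper bounds. For the extragradient method, \citet{jelassi} observed numerically that cyclic player sampling often beats random sampling. In the NC-P{\L} setting, \citet{ha} proves lower bounds for SGDA with a fixed timescale ratio, and \citet{pan} prove an oracle lower bound for deterministic methods. These two bounds come from the function class, while ours come from the coin.

\textbf{Stepsize schedules.} Acceleration by long steps goes back to \citet{young}, and \citet{altschuler} treat it through potential theory. \citet{wu} obtain fractional exponents for extragradient from power-law stepsizes, and our Lemma~\ref{lem:block} is a construction of the same type. The closest work is \citet{shugart}, whose ``slingshot'' schedules use negative stepsizes to give simultaneous updates the optimal SCSC rate. Theorem~\ref{thm:lower} shows that no schedule does this for RSGDA with constant $p$. Theorem~\ref{thm:escape} borrows their sign pattern, but draws its progress from the changing bias.

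\textbf{Techniques.} Our volume argument is a second-moment counterpart of the growth of random matrix products \citep{furstenberg}, in the spirit of the entropy approach of \citet{gorodetski}. The upper bounds use a Lyapunov function of the form found in \citet{yang} and \citet{liu}, the conserved energy of alternating updates \citep{bailey}, and a corrector in the style of hypocoercivity \citep{villani}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

We write $z=(x,y)$, and $\|\cdot\|$ is the Euclidean or operator norm. The constants hidden in $O(\cdot)$, $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\bar p$.

\begin{definition}[Quadratic games]
For $0<\mu\le L$ and $\kappa=L/\mu$, the class $\cQ$ consists of the functions
\[
F(x,y)=\tfrac12x^\top Ax+x^\top By-\tfrac12y^\top Cy,
\qquad \mu I\preceq A,C\preceq LI,\quad\|B\|\le L,
\]
in any dimensions. The subclass $\cS$ of scalar games has $x,y\in\R$. We then write $a,b,c$ for $A,B,C$.
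\end{definition}

Each $F\in\cQ$ is $\mu$-SCSC and $2L$-smooth, and its Nash equilibrium is the origin.

\subsection{RSGDA and its schedules}

A \emph{schedule} of length $n$ is a sequence $(\alpha_k,\eta_k,p_k)_{0\le k<n}$ with $\alpha_k,\eta_k\in\R$. Put $q_k=1-p_k$. With exact gradients and independent coins, RSGDA is
\begin{equation}\label{eq:alg}
z_{k+1}=\begin{cases}
(x_k-\alpha_k\nabla_xF(z_k),\ y_k)&\text{with probability }p_k,\\
(x_k,\ y_k+\eta_k\nabla_yF(z_k))&\text{with probability }q_k.
\end{cases}
\end{equation}

\subsection{Optimality}

We measure error as in Theorem~1 of \citet{liu}.

\begin{definition}[Accuracy]
A schedule is $\epsilon$-accurate on a class of games if $\E\|z_n\|^2\le\epsilon\|z_0\|^2$ for every game in the class and every $z_0$.
\end{definition}

\subsection{Assumptions}

\begin{assumption}[Schedule]\label{as}
The schedule is deterministic. It may depend on $\mu$, $L$, $\bar p$ and $\epsilon$, but not on the game or on the outcomes of the coins. Moreover, $p_k\in[1-\bar p,\bar p]$ for all $k$.
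\end{assumption}

Without this assumption the coin could be removed. One could take $p_k\in\{0,1\}$, or give stepsize zero to the player who moved last, and either choice reproduces alternation.

\section{The complexity of RSGDA}\label{sec:main}

We first describe the obstruction (Section~\ref{sec:mot}). We then give the lower bounds (Section~\ref{sec:lower}) and the schedules that attain them (Section~\ref{sec:upper}). Finally we turn to the choice of $p$ (Section~\ref{sec:p}).

\subsection{Motivation}\label{sec:mot}

Take $L=1$ and $a=c=\mu$. With stepsizes of order $h$, the squared distance to the equilibrium shrinks at a rate of order $h\mu$, while the coin inflates it at a rate of order $h^2b^2$. Constant stepsizes therefore need $h\lesssim\mu$, which gives the rate $\kappa^{-2}$.

A schedule can do better, because it may cancel the inflation during other iterations. If it can damp the strongly coupled games at rate $D$, it can afford $h=\sqrt D$ and converges at rate $\mu\sqrt D$. Bounded stepsizes allow $D\asymp\mu$. Long steps allow more, but the coin skips some of the short steps that should stabilize them, and the limit turns out to be $D\asymp\mu^s$. The next two theorems make this accounting exact.

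\subsection{Lower bounds under the SCSC condition}\label{sec:lower}

\begin{theorem}\label{thm:lower}
For each $\bar p\in[\frac12,1)$ there is $\kappa_0$ with the following property. Let $\kappa\ge\kappa_0$ and $0<\epsilon\le\frac14$. Suppose that a schedule of length $n$ satisfies Assumption~\ref{as} and is $\epsilon$-accurate on $\cS$.
\begin{enumerate}
\item[(a)] If $\alpha_k\eta_k\ge0$ for all $k$, then $n\gtrsim\kappa^{1+s/2}\log(1/\epsilon)$.
\item[(b)] If $p_k$ is constant, then $n\gtrsim\kappa^{1+s/2}\log(1/\epsilon)/\log\kappa$, whatever the signs of the stepsizes.
\item[(c)] If in addition $|\alpha_k|,|\eta_k|\le1/L$ for all $k$, then (a) and (b) hold with $\kappa^{3/2}$ in place of $\kappa^{1+s/2}$.
\item[(d)] If the stepsizes are constant and nonnegative, then $n\gtrsim\kappa^2\log(1/\epsilon)$.
\end{enumerate}
\end{theorem}

\noindent\emph{Remarks.} The bounds hold for any class that contains $\cS$, in particular for smooth SCSC problems. For comparison, alternating updates with stepsize $1/(2L)$ have spectral radius at most $1-1/(2\kappa)$ on $\cQ$ \citep[Corollary~1]{zhang}. Hence they need $O(\kappa\log(\kappa/\epsilon))$ iterations on $\cS$. With a fair coin, RSGDA is therefore slower by a factor $\kappa^{1/3}$, up to logarithms, however it is tuned.

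The proof has three parts. Stability on the uncoupled games limits the number of long steps. This limits how fast the determinant of the second-moment matrix can fall, and hence how much noise the coin may inject. Finally, the mean of the iteration is a matrix polynomial in the coupling $b$. Low noise at $b=1$ forces this polynomial to grow slowly on a complex disc, after a scalar factor is removed in case (b). But it must be small for real $b$, and it has norm at least $1$ at $b=i\mu$. A harmonic measure estimate then bounds $n$ from below.

\subsection{Matching schedules}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Let $p\in(0,1)$, $\bar p=\max\{p,1-p\}$, $\kappa\ge2$ and $0<\epsilon\le\frac14$. There are deterministic schedules with $p_k\equiv p$ that are $\epsilon$-accurate on $\cS$ and have, respectively,
\begin{enumerate}
\item[(a)] nonnegative stepsizes and length $O(\kappa^{1+s/2}\log(\kappa/\epsilon))$;
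\item[(b)] stepsizes in $[0,1/L]$ and length $O(\kappa^{3/2}\log(\kappa/\epsilon))$;
\item[(c)] constant positive stepsizes and length $O(\kappa^2\log(1/\epsilon))$.
\end{enumerate}
\end{theorem}

\noindent\emph{Remarks.} The same schedules are accurate on every game that splits into scalar games after orthogonal changes of $x$ and of $y$. An example is $A=aI$, $C=cI$ with any $B$ of norm at most $L$. We do not claim (a) or (b) for other quadratics or for nonquadratic $F$.

The schedules in (a) and (b) have two stages. The first uses very different stepsizes for the two players and gains a factor $\exp(-\Omega(Eb^2))$, for a parameter $E$. The second uses balanced stepsizes. It makes progress when $b$ is small and loses at most the same factor when $b$ is large.

\subsection{Selection of $p$}\label{sec:p}

With stepsizes in $[0,1/L]$, every fixed $p$ has the exponent $3/2$. With long steps the exponent depends on $p$, and the fair coin is the worst. It equals $4/3$ at $p=1/2$, equals $13/10$ at $p=1/4$, and tends to $5/4$ as $p$ tends to $0$ or $1$. These statements concern fixed $p$ and large $\kappa$.

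By Theorem~\ref{thm:lower}(a), a varying bias with nonnegative stepsizes does no better, in order of magnitude, than the most extreme constant bias in its range. This covers the adaptive rule of \citet{liu} when $p_k$ is clipped away from zero. The picture changes once negative steps are allowed as well.

\begin{theorem}\label{thm:escape}
For each $\bar p\in(\frac12,1)$ there is $h\in(0,\frac14]$, depending only on $\bar p$, such that the schedule
\[
(\alpha_k,\eta_k,p_k)=\begin{cases}(h/L,\ -h/L,\ \bar p),&k\text{ even},\\(-h/L,\ h/L,\ 1-\bar p),&k\text{ odd},\end{cases}
\]
satisfies, for every $F\in\cQ$, every $z_0$ and every $k\ge0$,
\[
\E\|z_{2k}\|^2\le4\Big(1-\frac{(2\bar p-1)h}{2\kappa}\Big)^k\|z_0\|^2.
\]
\end{theorem}

\noindent\emph{Remarks.} On a bilinear game, two iterations of this schedule perform one round of alternating updates, or undo one round, or do nothing. RSGDA is then a biased random walk along a single orbit of the alternating method, so the coin affects only the speed. The proof shows that this behavior survives the terms $A$ and $C$. In particular, the hypotheses of Theorem~\ref{thm:lower}(a) and (b) cannot both be dropped.

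\section{Conclusion}

We have found the optimal mean-square exponent of RSGDA on scalar quadratic games for each family of schedules in Table~\ref{tab}. With nonnegative stepsizes, or with a constant bias, a coin bounded away from $0$ and $1$ costs a polynomial factor over alternation. Three questions remain open. We do not know whether the exponents $1+s/2$ and $3/2$ are attained on all smooth SCSC problems, or even on all of $\cQ$. We do not know whether the logarithm in Theorem~\ref{thm:lower}(b) is needed. Finally, our lower bounds concern the mean square, and the best almost sure exponent may be smaller.

\appendix
\section{Proofs in Section~\ref{sec:main}}\label{app}

Rescaling $F$ and the stepsizes, we assume $L=1$, so that $\mu=1/\kappa$. When a single iteration is discussed, we drop the index $k$ and mark quantities at time $k+1$ by a prime.

\subsection{Proofs in Section~\ref{sec:lower}}

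We need four lemmas. The first two concern a single player. When $b=0$, an iteration multiplies $\E x^2$ by $\exp g_p(\alpha a)$, where
\[
g_p(t)=\log(1-2pt+pt^2).
\]
Note that $g_p(t)\le-pt$ on $[0,1]$, and that $|g_p'(t)|\lesssim1/(1+t)$ for $t\ge0$. Define
\[
\Psi_p(u)=\int_1^\infty g_p(ut)\,t^{-1-s}\,dt .
\]

\begin{lemma}\label{lem:psi}
For $p\in[1-\bar p,\bar p]$ and $u\in\R$,
\[
\Psi_p(u)\gtrsim\log(1+|u|),\qquad s\Psi_p(u)=g_p(u)+O(1).
\]
Moreover, $\Psi_{\bar p}(u)\lesssim u$ for $u\in[0,1]$.
\end{lemma}

\begin{proof}
We have $1-2pt+pt^2=|1+\zeta t|^2$, where $|\zeta|=\sqrt p$ and $\arg\zeta=\frac\pi2+\arcsin\sqrt p$. The classical formula
\[
\int_0^\infty\log(1+\zeta t)\,t^{-1-s}\,dt=\frac{\pi\zeta^s}{s\sin\pi s}\qquad(|\arg\zeta|<\pi,\ 0<s<1)
\]
gives
\[
I_p:=\int_0^\infty g_p(t)\,t^{-1-s}\,dt=\frac{2\pi p^{s/2}}{s\sin\pi s}\cos\Big(s\big(\tfrac\pi2+\arcsin\sqrt p\big)\Big).
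\]
By \eqref{eq:s}, $I_p\ge0$ for $p\le\bar p$, and $I_{\bar p}=0$. For $0<u\le1$,
\[
\Psi_p(u)=u^s\Big(I_p-\int_0^ug_p(t)\,t^{-1-s}\,dt\Big),
\]
and $-g_p(t)\asymp t$ on $[0,1]$. Hence $\Psi_p(u)\gtrsim u$ and $\Psi_{\bar p}(u)\lesssim u$ on this range.

Next, $1-2pt+pt^2=(1-p)+p(1-t)^2\asymp(1+|t|)^2$. So both $g_p(u)$ and $s\Psi_p(u)$ equal $2\log(1+|u|)+O(1)$. For $u\ge1$ we also have $\Psi_p(u)\ge\Psi_p(1)\gtrsim1$, since $g_p$ increases on $[1,\infty)$. These two facts give the lower bound for $u\ge1$. For $u\le0$ it follows from $g_p(ut)\ge\log(1+2p|u|)$ for $t\ge1$.
\end{proof}

For the rest of this subsection, fix a schedule as in Theorem~\ref{thm:lower} and put
\[
d_k=\log(1+\mu|\alpha_k|+\mu|\eta_k|),\qquad D=\mu+\frac1n\sum_{k<n}d_k .
\]

\begin{lemma}[Long steps are rare]\label{lem:budget}
We have $D\lesssim\mu^s$. If all $|\alpha_k|,|\eta_k|\le1$, then $D\le3\mu$.
\end{lemma}

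\begin{proof}
Accuracy for $b=0$ and $z_0=(1,0)$ gives $\sum_kg_{p_k}(\alpha_ka)\le0$ for all $a\in[\mu,1]$. Integrating against $\mu^sa^{-1-s}\,da$ over this interval and using Lemma~\ref{lem:psi}, we get
\[
\sum_k\Psi_{p_k}(\mu\alpha_k)\le\mu^s\sum_k\Psi_{p_k}(\alpha_k)
\le\frac{\mu^s}{s}\Big(\sum_kg_{p_k}(\alpha_k)+O(n)\Big)\le O(n\mu^s).
\]
So $\sum_k\log(1+\mu|\alpha_k|)\lesssim n\mu^s$, again by Lemma~\ref{lem:psi}. The same argument applies to $(\eta_k,q_k)$. The second claim is immediate.
\end{proof}

Now take $a=c=\mu$ and a coupling $w\in\mathbb C$. The two possible moves are
\[
X_k(w)=\begin{pmatrix}1-\alpha_k\mu&-\alpha_kw\\0&1\end{pmatrix},\qquad
Y_k(w)=\begin{pmatrix}1&0\\\eta_kw&1-\eta_k\mu\end{pmatrix}.
\]
Let $M_k=p_kX_k+q_kY_k$ and $Z_k=X_k-Y_k$, so that $\det Z_k=-\alpha_k\eta_k(\mu^2+w^2)$. For real $w=b\in[-1,1]$, define the second moments by $\Sigma_0=I$ and
\begin{equation}\label{eq:sigma}
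\Sigma'=pX\Sigma X^\top+qY\Sigma Y^\top=M\Sigma M^\top+pq\,Z\Sigma Z^\top.
\end{equation}
Accuracy gives $\tr\Sigma_n\le2\epsilon<1$. The determinant is monotone on positive semidefinite matrices, so
\begin{equation}\label{eq:crude}
\sqrt{\det\Sigma'}\ge\max\{p|1-\alpha\mu|,\ q|1-\eta\mu|,\ pq\mu^2|\alpha\eta|\}\sqrt{\det\Sigma}\ge\frac{pq}4\sqrt{\det\Sigma}.
\end{equation}
Thus every $\Sigma_k$ is positive definite. Set
\[
\lambda_k(b)=\frac12\log\frac{\det\Sigma_{k+1}}{\det\Sigma_k},\qquad
\nu_k(b)=|\lambda_k(b)|+d_k,\qquad
\hat X_k=\Sigma_{k+1}^{-1/2}X_k\Sigma_k^{1/2},
\]
and define $\hat Y_k,\hat M_k,\hat Z_k$ in the same way. For a real $2\times2$ matrix $G$ with singular values $\sigma_1\ge\sigma_2$, we use the seminorm $[G]$ given by
\begin{equation}\label{eq:seminorm}
[G]^2=(G_{11}-G_{22})^2+(G_{12}+G_{21})^2=\|G\|_F^2-2\det G\ge(\sigma_1-\sigma_2)^2.
\end{equation}

\begin{lemma}[Volume]\label{lem:volume}
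For each $b\in[-1,1]$ we have $\sum_k\nu_k(b)\lesssim\sum_kd_k$, and consequently
\begin{equation}\label{eq:sum}
\sum_k\Big(\sqrt{\nu_k(b)}+\nu_k(b)\Big)\lesssim n\sqrt D.
\end{equation}
If $\nu_k(b)\le1$, then $[\hat X_k]+[\hat Y_k]\lesssim\sqrt{\nu_k(b)}$.
\end{lemma}

\begin{proof}
By \eqref{eq:sigma}, $p\hat X\hat X^\top+q\hat Y\hat Y^\top=I$. Also $\det\hat X=e^{-\lambda}(1-\alpha\mu)$ and $\det\hat Y=e^{-\lambda}(1-\eta\mu)$. Taking the trace gives
\[
p[\hat X]^2+q[\hat Y]^2=2-2e^{-\lambda}(1-p\alpha\mu-q\eta\mu).
\]
The right side is $O(\nu)$ if $\nu\le1$, which is the last claim. The left side is nonnegative, so $e^\lambda\ge1-\mu|\alpha|-\mu|\eta|$. Use this bound when $\mu|\alpha|+\mu|\eta|\le\frac12$, and use \eqref{eq:crude} otherwise. In both cases $\lambda_k\ge-O(d_k)$. Since $\sum_k\lambda_k=\frac12\log\det\Sigma_n\le0$, it follows that $\sum_k|\lambda_k|\lesssim\sum_kd_k$. Cauchy--Schwarz and $D\lesssim1$ now give \eqref{eq:sum}.
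\end{proof}

The next lemma transfers information from $b=1$ to complex couplings. We abbreviate $\nu_k=\nu_k(1)$ and write, at $b=1$,
\[
\Sigma_k=T_k\begin{pmatrix}1&\rho_k\\\rho_k&1\end{pmatrix}T_k,\qquad T_k=\diag(u_k,v_k),\quad u_k,v_k>0,\quad|\rho_k|<1.
\]
Put $\Delta_k=\rho_{k+1}-\rho_k$ and $N_k(w)=T_{k+1}^{-1}M_k(w)T_k$. Call $k$ \emph{good} if $\nu_k\le\nu_*$, where $\nu_*>0$ is a sufficiently small constant depending only on $\bar p$.

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $|w|\le1$. For every $k$, $\|N_k(w)\|\lesssim e^{d_k}$. For good $k$,
\begin{gather*}
N_k(w)=I+\Delta_kw\begin{pmatrix}0&p_k\\q_k&0\end{pmatrix}+O(\sqrt{\nu_k}),\\
\rho_{k+1}^2-\rho_k^2=O(\sqrt{\nu_k}),\qquad
\alpha_k\eta_k=-\Delta_k^2+O(\sqrt{\nu_k}).
\end{gather*}
If $k$ is good and $\alpha_k\eta_k\ge0$, then $|\Delta_k|\lesssim\sqrt{\nu_k}$ and $\alpha_k\eta_k\lesssim\nu_k$.
\end{lemma}

\begin{proof}
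With $\tilde\alpha=\alpha v/u'$ and $\tilde\eta=\eta u/v'$,
\[
N(w)=\begin{pmatrix}(1-p\alpha\mu)u/u'&-p\tilde\alpha w\\q\tilde\eta w&(1-q\eta\mu)v/v'\end{pmatrix}.
\]
The $(1,1)$ entry of \eqref{eq:sigma} gives $u'\ge\sqrt q\,u$ and $u'\ge\sqrt p\,(|\alpha|v-|1-\alpha\mu|u)$. So $u/u'\lesssim1$ and $|\tilde\alpha|\lesssim e^d$. The second row is handled symmetrically, which proves the first claim.

Let $k$ be good. By Lemma~\ref{lem:volume} and \eqref{eq:seminorm}, the singular values of $\hat X$ differ by $O(\sqrt\nu)$, and their product is $1+O(\nu)$. Hence $\hat X\hat X^\top=I+O(\sqrt\nu)$, and so
\[
|(X\Sigma X^\top)_{ij}-\Sigma'_{ij}|\lesssim\sqrt{\nu\,\Sigma'_{ii}\Sigma'_{jj}}.
\]
The same holds for $Y$. Since $(X\Sigma X^\top)_{22}=v^2$ and $(Y\Sigma Y^\top)_{11}=u^2$, both $u/u'$ and $v/v'$ are $1+O(\sqrt\nu)$. The off-diagonal entries are
\[
(X\Sigma X^\top)_{12}=(1-\alpha\mu)\rho uv-\alpha v^2,\qquad
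(Y\Sigma Y^\top)_{12}=(1-\eta\mu)\rho uv+\eta u^2.
\]
Dividing them by $u'v'$ and comparing with $\rho'$, we obtain
\begin{equation}\label{eq:opposite}
\tilde\alpha=-\Delta+O(\sqrt\nu),\qquad\tilde\eta=\Delta+O(\sqrt\nu).
\end{equation}
This gives the formulas for $N(w)$ and for $\alpha\eta=\tilde\alpha\tilde\eta\,u'v'/(uv)$. The estimate for $\rho'^2-\rho^2$ follows from
\[
1-\rho'^2=e^{2\lambda}(1-\rho^2)\Big(\frac{uv}{u'v'}\Big)^2 .
\]
Finally, if $\tilde\alpha\tilde\eta\ge0$, then $|\tilde\alpha|+|\tilde\eta|=|\tilde\alpha+\tilde\eta|\lesssim\sqrt\nu$ by \eqref{eq:opposite}. The last two claims follow.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
Take $\kappa_0\ge32$, and let $P(w)=M_{n-1}(w)\cdots M_0(w)$ be the mean of the iteration.

\medskip\noindent\underline{Step 1: The harmonic measure inequality.}
At $w=i\mu$, all $X_k$ and $Y_k$ fix the vector $(1,i)^\top$. Hence
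\begin{equation}\label{eq:fixed}
\|P(i\mu)\|\ge1.
\end{equation}
Let $\omega$ be the harmonic measure, seen from $i\mu$, of the half-disc $\{|w|<\frac18,\ \operatorname{Im}w>0\}$. We use the following standard facts \citep[Chapter~4]{ransford}. A function $U$ that is subharmonic near the closed half-disc satisfies $U(i\mu)\le\int U\,d\omega$. The arc has mass $\frac4\pi\arctan(8\mu)$, which is $O(\mu)$ and at most $\frac12$. On the diameter, $\omega$ is dominated by the half-plane kernel $\mu\,db/(\pi(b^2+\mu^2))$. The function $\log\|P\|$ is subharmonic because $P$ is a matrix polynomial.

\medskip\noindent\underline{Step 2: Stepsizes of equal sign.}
Assume $\alpha_k\eta_k\ge0$ for all $k$, and let $|w|\le1$. By Lemma~\ref{lem:rigid}, $\log\|N_k(w)\|\le O(\sqrt{\nu_k})$ for good $k$. For the other $k$ we have $\log\|N_k(w)\|\le O(1)+d_k\lesssim\nu_k$. Since $P=T_nN_{n-1}\cdots N_0$ and $\|T_n\|\le1$, \eqref{eq:sum} gives
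\[
\log\|P(w)\|\le O(n\sqrt D).
\]
On the diameter, $\|P(b)\|^2\le\epsilon$ by accuracy and Jensen's inequality. Step~1 yields $0\le\frac14\log\epsilon+O(n\mu\sqrt D)$, that is,
\begin{equation}\label{eq:main1}
\log(1/\epsilon)\lesssim n\mu\sqrt D.
\end{equation}

\medskip\noindent\underline{Step 3: Arbitrary signs, the arc.}
Assume now $p_k\equiv p$. Put $\chi_k=pq|\alpha_k\eta_k|$ for good $k$ and $\chi_k=0$ otherwise. For good $k$, Lemma~\ref{lem:rigid} gives $\chi_k=pq\Delta_k^2+O(\sqrt{\nu_k})\le2$. The function
\[
U(w)=\log\|P(w)\|-\frac12\sum_k\log|1-\chi_kw^2|
\]
is therefore subharmonic on $|w|<\frac12$, and $U(i\mu)\ge-n\mu^2$ by \eqref{eq:fixed}.

Fix $|w|\le\frac18$. Let $t_k=\sqrt{pq}\,\rho_kw$, so that $|t_k|\le\frac1{16}$, and define
\[
S_k=\begin{pmatrix}\sqrt p&\sqrt p\\\sqrt q&-\sqrt q\end{pmatrix}
\diag\big(|1+2t_k|^{1/2},\,|1-2t_k|^{1/2}\big).
\]
Both $S_k$ and $S_k^{-1}$ have norm $O(1)$. The columns of $S_k$ are eigenvectors of $\left(\begin{smallmatrix}0&p\\q&0\end{smallmatrix}\right)$ with eigenvalues $\pm\sqrt{pq}$. Let $k$ be good and put $\tau=t'-t$. Up to an error $O(\sqrt{\nu_k})$, the matrix $S_{k+1}^{-1}N_kS_k$ is diagonal, and its entries have squared moduli
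\[
|1\pm\tau|^2\,\frac{|1\pm2t|}{|1\pm2t'|}.
\]
We have the identity
\[
(1\pm\tau)(1\pm2t)=(1\mp\tau)(1\pm2t')+2(t'^2-t^2),
\]
and $t'^2-t^2=O(\sqrt{\nu_k})$ by Lemma~\ref{lem:rigid}. So both squared moduli are $|1-\tau^2|+O(\sqrt{\nu_k})$. Since $\tau^2=\chi_kw^2+O(\sqrt{\nu_k})$,
\[
\log\|S_{k+1}^{-1}N_kS_k\|\le\tfrac12\log|1-\chi_kw^2|+O(\sqrt{\nu_k}).
\]
If $k$ is not good, the left side is at most $O(1)+d_k\lesssim\nu_k$. Summing over $k$ and using \eqref{eq:sum},
\begin{equation}\label{eq:arc}
U(w)\le O(1+n\sqrt D)\qquad(|w|\le\tfrac18).
\end{equation}

\medskip\noindent\underline{Step 4: Arbitrary signs, the diameter.}
Fix a real $b$ with $|b|\le\frac18$, and use the matrices $\Sigma_k$ for this $b$. By \eqref{eq:sigma}, $\|\hat M_k\|^2=1-m_k^2$, where $m_k=\sqrt{pq}\,\sigma_2(\hat Z_k)$. We claim that
\[
m_k\ge\sqrt{\chi_k}\,|b|-O\big(\sqrt{\nu_k(b)}\big).
\]
This is trivial if $\nu_k(b)>1$. Otherwise it follows from the two estimates
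\begin{gather*}
pq\,\sigma_1(\hat Z_k)^2\ge pq|\det\hat Z_k|\ge e^{-\lambda_k(b)}\chi_kb^2,\\
\sigma_1(\hat Z_k)-\sigma_2(\hat Z_k)\le[\hat X_k]+[\hat Y_k]\lesssim\sqrt{\nu_k(b)} .
\end{gather*}
For nonnegative numbers, $m\ge r_1-r_2$ implies $m^2\ge r_1^2-2r_1r_2$. Therefore
\[
\log\|\hat M_k\|\le\tfrac12\log(1-\chi_kb^2)+O\big(|b|\sqrt{\nu_k(b)}\big).
\]
Since $P(b)=\Sigma_n^{1/2}\hat M_{n-1}\cdots\hat M_0$ and $\|\Sigma_n\|\le2\epsilon$, \eqref{eq:sum} gives
\[
U(b)\le\tfrac12\log(2\epsilon)+O(|b|\,n\sqrt D).
\]
The integral of $|b|\,d\omega$ over the diameter is $O(\mu\log\kappa)$. With \eqref{eq:arc}, Step~1 now yields
\[
-n\mu^2\le\tfrac14\log(2\epsilon)+O\big(\mu+n\mu\sqrt D\log\kappa\big).
\]
We have $\mu\le\sqrt D$ and $\log\frac1{2\epsilon}\ge\frac12\log\frac1\epsilon\ge\log2$. So for large $\kappa_0$,
\begin{equation}\label{eq:main2}
\log(1/\epsilon)\lesssim n\mu\sqrt D\log\kappa.
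\end{equation}
Parts (a), (b) and (c) follow from \eqref{eq:main1}, \eqref{eq:main2} and Lemma~\ref{lem:budget}.

\medskip\noindent\underline{Step 5: Constant stepsizes.}
The game $a=c=1$, $b=0$ forces $\alpha,\eta<2$. By Lemma~\ref{lem:volume}, some $k$ has $\nu_k\lesssim\mu(\alpha+\eta)$, and this $k$ is good if $\kappa_0$ is large. Lemma~\ref{lem:rigid} gives $\alpha\eta\lesssim\mu(\alpha+\eta)$, so $\min\{\alpha,\eta\}\lesssim\mu$. On the game $a=c=\mu$, $b=0$, one coordinate is then multiplied by at least $1-O(\mu^2)$ in every iteration. This proves (d).
\end{proof}

The lower bound in the last row of Table~\ref{tab} is classical. It follows from \eqref{eq:fixed} and Bernstein's growth inequality for polynomials of degree $n$, which gives
\[
1\le\|P(i\mu)\|\le\big(\mu+\sqrt{1+\mu^2}\big)^n\max_{b\in[-1,1]}\|P(b)\|\le e^{n\mu}\sqrt\epsilon .
\]

\subsection{Proofs in Section~\ref{sec:upper}}

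Exchanging the players and replacing $F$ by $-F$ preserves $\cS$. So we may assume $p=\bar p\ge q$. Put $r=s$ for part (a) and $r=1$ for part (b).

\begin{lemma}[Descent blocks]\label{lem:block}
For every $\ell>0$ there is a list of $O(1+\ell^r)$ stepsizes $\alpha_j\in(0,\ell]$ such that $\sum_j\alpha_j\lesssim\ell$ and
\[
\sum_jg_p(\alpha_ja)\le-\log(1+\ell a)\qquad\text{for all }a\in(0,1].
\]
When $r=1$, all these stepsizes are at most $1$.
\end{lemma}

\begin{proof}
If $r=1$ or $\ell\le1$, take $2\lceil\ell\rceil$ steps of size $\min\{1,\ell\}$, and use $g_p(t)\le-t/2$ on $[0,1]$.

Otherwise let $J$ be a positive integer, and take $\alpha_j=\ell(J/j)^{1/s}$ for the integers $j$ with $J\le j<J\ell^s$. We compare $\sum_jg_p(\alpha_ja)$ with
\[
\int_J^{J\ell^s}g_p\big(a\ell(J/j)^{1/s}\big)\,dj
=sJ\ell^s\int_1^\ell g_p(at)\,t^{-1-s}\,dt
=sJ\big(\ell^s\Psi_p(a)-\Psi_p(\ell a)\big).
\]
The difference is at most the total variation of $g_p$ on $[0,\ell a]$ plus the maximum of $|g_p|$ there. This is $O(\log(1+\ell a))$, uniformly in $J$. By Lemma~\ref{lem:psi}, a large constant $J$ therefore gives
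\[
\sum_jg_p(\alpha_ja)\le-\log(1+\ell a)+O(\ell^sa).
\]
Append $O(\ell^s)$ steps of size $1$. Each contributes at most $-a/2$, so together they cancel the last term. The sum of all the stepsizes is $O(\ell)$, because $1/s>1$.
\end{proof}

An \emph{$(\ell,\eta)$-round} runs this list with ascent stepsize zero, and then makes one iteration with stepsizes $(0,\eta)$. Let $R=\prod_j(1-\xi_j\alpha_ja)$, where $\xi_j$ is the indicator that the $j$-th coin selects $x$. Put $W=(1-R)/a$. The round maps $(x,y)$ to
\[
x^+=x-W(ax+by),\qquad y^+=y+\xi\eta(bx^+-cy),
\]
where $\xi$ is an independent Bernoulli variable of mean $q$. By Lemma~\ref{lem:block}, $\E R^2\le1/(1+\ell a)$.

\begin{lemma}[One round]\label{lem:round}
Consider an $(\ell,\eta)$-round with $\eta>0$ on a game in $\cS$.
\begin{enumerate}
\item[(i)] Let $H=c+b^2/a$ and $V=Hy^2+a(x+by/a)^2$. If $\eta H\le\frac14$ and $5\eta\le\ell a^2$, then
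\[
\E V(z^+)\le\exp\Big(-\frac{q\eta b^2}{2a}\Big)V(z).
\]
\item[(ii)] If $\ell a\le1$, $\eta\le1$ and $\ell\eta\le1$, then $\bar W:=\E W\asymp\ell$, and $\tilde V=x^2/\bar W+y^2/(q\eta)$ satisfies
\[
\E\tilde V(z^+)\le\big(1+O(\ell\eta b^2)\big)\tilde V(z).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $u=x+by/a$ and $\theta=q\eta b^2/a\le\frac14$. The descent block replaces $u$ by $Ru$. An ascent step from $(u,y)$ adds $\delta=\eta(bu-Hy)$ to $y$ and adds $b\delta/a$ to $u$. It changes $V$ by
\begin{align*}
2\delta(Hy+bu)+(H+b^2/a)\delta^2
&\le2\eta(b^2u^2-H^2y^2)+4H\eta^2(b^2u^2+H^2y^2)\\
&\le\eta(3b^2u^2-H^2y^2).
\end{align*}
Hence
\[
\E V(z^+)\le(1-\theta)Hy^2+\frac{1+3\theta}{1+\ell a}\,au^2 .
\]
Since $(1+3\theta)(1+\theta)\le1+5\theta\le1+\ell a$, this is at most $V(z)/(1+\theta)\le e^{-\theta/2}V(z)$.

(ii) Every factor of $R$ lies in $[0,1]$. So $0\le aW\le1$ and $W\le\sum_j\alpha_j\lesssim\ell$. Also $\bar W\ge(1-(1+\ell a)^{-1/2})/a\gtrsim\ell$. From $(ax+by)^2\le\frac32a^2x^2+3b^2y^2$ we get
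\[
\frac{\E(x^+)^2-x^2}{\bar W}\le-\tfrac12ax^2-2bxy+O(\ell b^2y^2).
\]
From $(bx^+-cy)^2\le2b^2(x^+)^2+2c^2y^2$ and $\eta c\le1$ we get
\[
\frac{\E(y^+)^2-y^2}{q\eta}\le2by\,\E x^++2\eta b^2\,\E(x^+)^2 .
\]
Here $\E(x^+)^2\lesssim x^2+\ell^2y^2$, and
\[
2by\,\E x^+\le2bxy-2\bar Wabxy\le2bxy+\tfrac12ax^2+2\bar Wb^2y^2.
\]
Adding these bounds and using $\ell\eta\le1$,
\[
\E\tilde V(z^+)-\tilde V(z)\le O\big(b^2(\eta x^2+\ell y^2)\big)=O(\ell\eta b^2)\,\tilde V(z).\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
\underline{Step 1: The damping stage.}
Let $E$ and $\Lambda$ be positive integers. For $j=0,1,\dots,\lfloor\log_4\kappa\rfloor$, set
\[
a_j=4^j\mu,\qquad\Lambda_j=2^j\Lambda,\qquad\ell_j=\frac1{\Lambda_ja_j},\qquad\eta_j=\frac{a_j}{8\Lambda_j}.
\]
Phase $j$ consists of $E\Lambda_j$ rounds with parameters $(\ell_j,\eta_j)$. The phases run in increasing order of $j$.

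Fix a game in $\cS$, and let $j_*$ be the index with $a_{j_*}\le a<4a_{j_*}$. For $j\le j_*$ we have $\eta_jH\le2\eta_j/a\le\frac14$ and $5\eta_j\le\ell_ja_j^2\le\ell_ja^2$. By Lemma~\ref{lem:round}(i), these phases do not increase $\E V$, and phase $j_*$ multiplies it by at most $\exp(-qEb^2/64)$.

For $j>j_*$, Lemma~\ref{lem:round}(ii) applies with $\ell_j\eta_j=1/(8\Lambda_j^2)$. So phase $j$ multiplies the mean of its own form $\tilde V_j$ by at most $\exp(O(Eb^2/\Lambda_j))$. We fix $\Lambda$ to be a constant so large that the product of these factors is at most $\exp(qEb^2/128)$.

It remains to pass between the quadratic forms. Each of $V$ and $\tilde V_j$ is within a factor $\kappa^{O(1)}$ of $\|z\|^2$. We use this at the start of the stage, after phase $j_*$, and at the end. The remaining $O(\log\kappa)$ passages go from $\tilde V_j$ to $\tilde V_{j+1}$. Each costs a constant factor, because $\ell_{j+1}=\ell_j/8$ and $\eta_{j+1}=2\eta_j$. Altogether, the stage multiplies $\E\|z\|^2$ by at most
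\begin{equation}\label{eq:damp}
\kappa^{O(1)}\exp(-qEb^2/128).
\end{equation}
Since $r>\frac12$, its length is at most a constant times
\[
\sum_jE\Lambda_j(1+\ell_j^r)\lesssim E\sum_j\big(2^j+\kappa^r2^{j(1-3r)}\big)\lesssim E(\sqrt\kappa+\kappa^r)\lesssim E\kappa^r.
\]

\medskip\noindent\underline{Step 2: The balanced stage.}
Take $\alpha=h/p$ and $\eta=h/q$, where $0<h\le q/2$. One iteration gives
\begin{align}
\E\|z'\|^2&=\|z\|^2-2h(ax^2+cy^2)+\frac{h^2}p(ax+by)^2+\frac{h^2}q(bx-cy)^2\notag\\
&\le\big(1-h\mu+2h^2b^2/q\big)\|z\|^2.\label{eq:bal}
\end{align}
For $h=q\mu/4$ the factor is at most $1-q\mu^2/8$, which proves (c).

\medskip\noindent\underline{Step 3: Combining the stages.}
Let $h=\frac q2\kappa^{-r/2}$. Run the damping stage with $E=\lceil64m\kappa^{-r}\rceil$, followed by $m$ balanced iterations. Then $qE/128\ge2mh^2/q$, so the gain in \eqref{eq:damp} covers the terms in $b^2$ from \eqref{eq:bal}. Hence, on every game in $\cS$,
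\[
\E\|z_n\|^2\le\kappa^{O(1)}e^{-mh\mu}\|z_0\|^2,\qquad n\lesssim m+\kappa^r.
\]
A suitable $m\asymp\kappa^{1+r/2}\log(\kappa/\epsilon)$ makes the schedule $\epsilon$-accurate. All stepsizes are nonnegative, and they are at most $1$ when $r=1$. This proves (a) and (b).
\end{proof}

\subsection{Proofs in Section~\ref{sec:p}}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:escape}}]
Let $\beta=2\bar p-1$, $K=\diag(A,C)$ and $0<h\le\frac14$. Start from a point $z$ at an even time, and let $z^1,z^2$ be the next two iterates. Let $\tilde z^1,\tilde z^2$ be the iterates produced from $z$ by the same coins on the bilinear game $x^\top By$.

\medskip\noindent\underline{Step 1: The energy.}
Put $Q_t(z)=\|z\|^2-t\,x^\top By$. For an iteration with $(\alpha,\eta)=(t,-t)$, expanding $\langle z'+z,z'-z\rangle$ gives
\begin{equation}\label{eq:energy}
Q_{-t}(z')-Q_t(z)=\begin{cases}-\alpha(x+x')^\top Ax&\text{if $x$ moves},\\-\eta(y+y')^\top Cy&\text{if $y$ moves}.\end{cases}
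\end{equation}
Let $G(x,y)=(x-hBy,\ y+hB^\top(x-hBy))$ be one alternating round on the bilinear game. On that game, the move sequence $(x,y)$ applies $G$, the sequence $(y,x)$ applies $G^{-1}$, and two moves of the same player cancel. Thus
\[
\tilde z^2=G^\zeta z,\qquad\zeta\in\{-1,0,1\},\qquad\E\zeta=\bar p^2-(1-\bar p)^2=\beta.
\]
By \eqref{eq:energy} with $A=C=0$, the map $G$ is orthogonal for the form $Q_h$, and $\frac78\|z\|^2\le Q_h(z)\le\frac98\|z\|^2$. Also $\|G-I\|\le h+h^2$. So the principal logarithm defines a real matrix $\Gamma=h^{-1}\log G$ that is skew for $Q_h$. It satisfies $\|\Gamma\|\le2$, and $\|e^{t\Gamma}\|\le2$ for all real $t$.

\medskip\noindent\underline{Step 2: A corrector.}
Let $f(t)=K^{1/2}e^{t\Gamma}z$, and define the quadratic forms
\[
\cW(z)=\frac32\int_\R\frac{\|f(t)\|^2}{(1+|t|)^4}\,dt,\qquad
\cR(z)=-\frac12\int_\R\frac{\sgn(t)\,\|f(t)\|^2}{(1+|t|)^3}\,dt .
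\]
Then $|\cR(z)|\le2\|z\|^2$. We abbreviate $\cW=\cW(z)$. The function $f$ is a finite sum of exponentials with real frequencies in $[-2,2]$. So $f=f*\varphi$ for a fixed Schwartz function $\varphi$ whose Fourier transform equals $1$ on $[-2,2]$. By Cauchy--Schwarz,
\begin{equation}\label{eq:band}
\|f(t)\|+\|f'(t)\|\lesssim\sqrt{\cW}\qquad(|t|\le1).
\end{equation}
Integration by parts gives
\[
\frac{d}{dt}\cR(e^{t\Gamma}z)=\|f(t)\|^2-\cW(e^{t\Gamma}z).
\]
For $|t|\le h$, shifting the weight shows that $\cW(e^{t\Gamma}z)=(1+O(h))\cW$. By \eqref{eq:band}, also $\|f(t)\|^2=\|f(0)\|^2+O(h\cW)$. Therefore
\begin{equation}\label{eq:corr}
\cR(\tilde z^2)-\cR(z)=\zeta h\big(\|f(0)\|^2-\cW\big)+O(h^2\cW).
\end{equation}

\medskip\noindent\underline{Step 3: Comparison with the true iterates.}
The vector $\tilde z^1-z$ is either the $x$-block of $Gz-z$ or the $y$-block of $G^{-1}z-z$. Since $K$ is block diagonal, \eqref{eq:band} gives $\|K^{1/2}(\tilde z^i-z)\|\lesssim h\sqrt{\cW}$ for $i=1,2$. The matrix of a true move differs from that of the bilinear move by one block of $\pm hK$. As $\|K\|\le1$,
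\[
\|z^1-\tilde z^1\|\le h\|f(0)\|,\qquad
\|z^2-\tilde z^2\|\lesssim\|z^1-\tilde z^1\|+h\|K\tilde z^1\|\lesssim h\|f(0)\|+h^2\sqrt{\cW}.
\]
In particular $\|K^{1/2}(z^i-z)\|\lesssim h\sqrt{\cW}$ for $i=1,2$. So in both iterations the increment \eqref{eq:energy} equals $-2\alpha\,x^\top Ax$ or $-2\eta\,y^\top Cy$, evaluated at the starting point $z$, up to an error $O(h^2\cW)$. Over the two iterations, the expected sum of the stepsizes actually used by each player is $\beta h$. Hence
\begin{equation}\label{eq:Q}
\E Q_h(z^2)-Q_h(z)=-2\beta h\|f(0)\|^2+O(h^2\cW).
\end{equation}
Next, let $\delta=z^2-\tilde z^2$. Cauchy--Schwarz gives $\int_\R(1+|t|)^{-3}\|f(t+\zeta h)\|\,dt\lesssim\sqrt{\cW}$, and so
\[
|\cR(z^2)-\cR(\tilde z^2)|\lesssim\sqrt{\cW}\,\|\delta\|+\|\delta\|^2\lesssim h\|f(0)\|\sqrt{\cW}+h^2\cW.
\]
Together with \eqref{eq:corr} and Young's inequality, this yields
\begin{equation}\label{eq:R}
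\E\cR(z^2)-\cR(z)\le-\tfrac12\beta h\cW+O\big(h\|f(0)\|^2+h^2\cW\big).
\end{equation}

\medskip\noindent\underline{Step 4: The Lyapunov function.}
Let $V=Q_h+\theta\cR$ with $0<\theta\le\frac18$, so that $\frac12\|z\|^2\le V(z)\le2\|z\|^2$. First choose $\theta$ so small that $\theta$ times the term $O(h\|f(0)\|^2)$ in \eqref{eq:R} is at most $\beta h\|f(0)\|^2$. Then choose $h$ so small that $\frac12\theta\beta h\cW$ dominates the terms $O(h^2\cW)$ in \eqref{eq:Q} and \eqref{eq:R}. Both choices depend only on $\bar p$. Since $\|f(0)\|^2=z^\top Kz\ge\mu\|z\|^2$, we obtain
\[
\E V(z^2)\le V(z)-\beta h\mu\|z\|^2\le\Big(1-\frac{\beta h\mu}2\Big)V(z).
\]
Iterating this inequality completes the proof.
\end{proof}

\end{document}
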